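# How Much Distinguishability Does Rich Component Analysis Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Rich Component Analysis (RCA), each of several views is a sum of invertible linear images of independent latent vectors, and a set system records which views share which component. Ge and Zou showed that the order-$t$ cumulants of the components can be learned from polynomially many samples when the set system is $t$-distinguishable. We ask whether a condition of this kind is necessary. Let $\ell$ be the recursive version of their parameter, so that their method works whenever $\ell\le t$. We prove that for *every* set system with $\ell\ge 2t$, any estimator needs $K^{\Omega(\log d)}$ samples in the worst case. Here $d$ is the dimension and $K$ bounds the transformations and their inverses. The bound holds even if the transformations are known, and even for set systems whose cumulants are always identifiable. Both thresholds are exact: for each $\ell$ strictly between $t$ and $2t$, both outcomes occur. For covariances this leaves only $\ell=3$, where we show that polynomial learnability is undecidable.

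## 1 Introduction

A study that measures the same subjects in several ways records signals that are shared by different subsets of the measurements. A laboratory bias may affect two assays, while a biological process affects three. The pattern of sharing is often known from the design of the study. One would like to read off from this pattern which statistics of the individual signals can be learned.

Rich Component Analysis [5] makes this precise. One observes views $U_1,\dots,U_k\in\mathbb R^d$ of the form
$$U_i=\sum_{j=1}^p A^{(i,j)}S_j .\tag{1}$$
The components $S_j\in\mathbb R^d$ are independent and otherwise arbitrary. The pattern is a system $\mathcal Q$ of distinct nonempty sets $Q_1,\dots,Q_p\subseteq[k]$. The matrix $A^{(i,j)}$ is invertible if $i\in Q_j$ and zero otherwise. Ge and Zou extract order-$t$ cumulants by finding $t$ views that share only one unprocessed component, reading off its cumulant, and subtracting it. This uses a small part of the available information. Could another estimator handle patterns far beyond the reach of this procedure?

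We show that it cannot, and we determine exactly how much can be gained. Let $\ell$ be the lowest order at which the procedure runs to completion.

| Range | Do polynomially many samples suffice at order $t$? |
|---|---|
| $\ell\le t$ | Yes, for every set system (essentially [5]) |
| $t<\ell<2t$ | Both answers occur, for every such $t$ and $\ell$ |
| $\ell\ge 2t$ | No, for every set system |

The last row is the main result. It cannot be proved through non-identifiability, because there are set systems with arbitrarily large $\ell$ whose covariances are identifiable for all invertible transformations. We instead construct an exact ambiguity in infinite dimension and truncate it. For $t=2$ we also show that no algorithm separates the two answers in the middle row.

**Outline.** Section 2 fixes notation and defines learnability. Section 3 presents the thresholds and discusses related work. Section 4 treats covariances. The proofs are in the appendices.

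## 2 Preliminaries

We fix $\mathcal Q$ and $t\ge1$. All constants, including those in $O(\cdot)$, may depend on them. Throughout, $d,K\ge2$, $R\ge1$ and $0<\epsilon\le1$. View $i$ *contains* component $j$ if $i\in Q_j$, and *misses* it otherwise.

Write (1) as $U=BS$ with $B\in\mathbb R^{kd\times pd}$. We call $B$ *$K$-conditioned* if $\|A^{(i,j)}\|\le K$ and $\|(A^{(i,j)})^{-1}\|\le K$ whenever $i\in Q_j$. Let $P$ be the orthogonal projection onto the row space of $B$.

The symbol $\Delta=(\Delta_1,\dots,\Delta_p)$ denotes a list of symmetric order-$t$ tensors on $\mathbb R^d$. We regard it as one block-diagonal tensor on $\mathbb R^{pd}$.

**Fact.** Cumulants are multilinear and additive over independent summands. Hence $\kappa_t(U)=B^{\otimes t}\Delta$ when $\Delta_j=\kappa_t(S_j)$.

A *virtual view* is a linear combination $C_rU=\sum_j A'_{r,j}S_j$ of the views. For any $t$ virtual views and any $\Delta$,
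$$(C_1\otimes\dots\otimes C_t)\,B^{\otimes t}\Delta=\sum_j\big(A'_{1,j}\otimes\dots\otimes A'_{t,j}\big)\Delta_j.\tag{2}$$

**Definition 2.1 (learnable).** Let $N_t(d,K,R,\epsilon)$ be the least number of independent samples of $U$ from which some estimator, given $B$, finds all $\kappa_t(S_j)$ to Frobenius error $\epsilon$ with probability at least $2/3$. The guarantee must hold for every $K$-conditioned $B$ and all components with $\|S_j\|\le R$. Order $t$ is *learnable* for $\mathcal Q$ if $N_t$ is bounded by a polynomial in $d,K,R,1/\epsilon$.

This is a weaker demand than the guarantee in [5], since $B$ is given and the bound may depend on $d$. Under the nondegeneracy assumption of [5], our results on learnability also hold when $B$ is unknown (Appendix B.4).

## 3 Thresholds for cumulant extraction

### 3.1 Peeling and the main theorem

For $J\subseteq[p]$ and $T\subseteq[k]$, let $J[T]=\{j\in J: T\subseteq Q_j\}$, and put $J_i=J[\{i\}]$.

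**Definition 3.1 (peeling number).** The peeling number $\ell$ is the least integer such that every nonempty $J\subseteq[p]$ has a nonempty $T$ with $|T|\le\ell$ and $|J[T]|=1$.

In [5], $\mathcal Q$ is called $L$-distinguishable if each $Q_j$ has a subset of size at most $L$ that lies only in those members of $\mathcal Q$ that contain $Q_j$. Taking a maximal set in $J$ shows that $\ell\le L$ when $L\geq 1$. A converse has to use the recursive parameter. For example, the sets $[m]$ and $([m]\setminus\{j\})\cup\{m+j\}$ for $j\le m$ have $\ell=1$ but require $L=m$.

**Theorem 3.2.** *Let $\mathcal Q$ be any set system, with peeling number $\ell$.*

*(a) If $\ell\le t$, then $N_t\le K^{O(1)}R^{2t}/\epsilon^2$.*

*(b) If $\ell\ge2t$, there are $c,K_0>0$ such that for all $K_0\le K\le d$,*
$$N_t\big(d,\,K,\,2\sqrt d,\,c(\log d)^{-2t}\big)\ \ge\ K^{c\log d}.$$
*In particular, order $t$ is not learnable.*

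Part (a) is the argument of Ge and Zou. Part (b) applies to all estimators, whatever features of the samples they use. It is a worst-case statement about $B$ and makes no claim about generic transformations.

### 3.2 The lower bound

Two lemmas reduce the statistical question to linear algebra. Let $\Gamma_t(d,K)\in(0,\infty]$ be the least constant such that
$$\|\Delta\|_F\le\Gamma_t\,\|B^{\otimes t}\Delta\|_F$$
for all $\Delta$ and all $K$-conditioned $B$.

**Lemma 3.3.** $N_t\le 1+O\big(\Gamma_t^2(KR)^{2t}/\epsilon^2\big)$.

**Lemma 3.4.** *There are $c,M_0>0$ with the following property. Let $M\ge M_0$ be an integer and let $B$ be $K$-conditioned. Suppose that $\|\Delta_j\|_F\le1$ for all $j$, that some diagonal entry of $\Delta$ equals $\alpha\ge2^{-M/2}$, and that $\|P^{\otimes t}\Delta\|_F\le2^{-M}$. Then*
$$N_t\big(d,\,K,\,\sqrt d+2\sqrt M,\,c\alpha M^{-t}\big)\ge c\,2^M .$$

We therefore need a perturbation $\Delta$ that the views almost fail to see. The hypothesis $\ell\geq 2t$ enters through the next lemma.

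**Lemma 3.5.** *If $\ell\ge2t$, there is a nonempty $J$ such that, for every nonempty $T$ with $|T|\le t$, the set $J[T]$ is empty or has at least $t+1$ elements.*

We unroll the incidences between the views and $J$ into an infinite rooted tree. Its vertices are coordinates of components, and its hyperedges are coordinates of views. Each equation in $B^{\otimes t}\Delta=0$ involves $t$ hyperedges, and each hyperedge has one vertex pointing toward the root. By Lemma 3.5, some component in the equation avoids all $t$ of these vertices. This gives every equation an unknown of its own, so the system can be solved outward from the root.

We then rescale the solution so that it decays by a factor of order $K$ per level. Cutting the tree at depth of order $\log d$ leaves an error of $K^{-\Omega(\log d)}$.

### 3.3 Both thresholds are exact

**Theorem 3.6.** *For all integers $t<\ell<2t$ there are two set systems with peeling number $\ell$ such that order $t$ is learnable for the first and not for the second.*

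Thus the largest peeling number compatible with learning at order $t$ is exactly $2t-1$. The gain over peeling comes from elimination. Each argument of a cross-cumulant can be a combination of two views, chosen to cancel one further component.

### 3.4 Related models

Ge and Zou [5] remark that low-order cumulants cannot be recovered in the most general case, because there may be too many components. They give no necessary condition for a particular set system.

The scalar two-view model goes back to Kotlarski [7]. Székely and Rao [11] and Bonhomme and Robin [1] treat scalar components and one known matrix, using rank conditions on tensor powers of its columns. Recent work gives combinatorial conditions for identifying factor models with prescribed zeros [3, 10]. These criteria concern exact identifiability, which by Theorem 4.2 does not govern polynomial learnability. We know of no earlier sample lower bound for RCA that applies to arbitrary set systems.

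Several of our tools come from elsewhere. In the theory of teaching, $\ell$ is the positive recursive teaching dimension and $L$ is the spanning-set parameter [4]. Our tree is the computation tree of a Tanner graph [14]. Bounded perturbations of a Gaussian are used for cumulant lower bounds in [12]. In Section 4, the encoding of multiplication by points and lines is the von Staudt–Dowling construction, which Kühne and Yashfe [8] used to prove that multilinear representability of matroids is undecidable. The system in Theorem 4.2 adapts the standard integrality-gap example for set cover [13].

## 4 Extracting covariances

The applications of RCA to principal components and least squares use the case $t=2$. By Theorem 3.2, covariances are learnable if $\ell\le2$ and are not learnable if $\ell\ge4$.

### 4.1 The remaining case is undecidable

**Theorem 4.1.** *From a finite presentation of a group $G$ and a word $w$, one can compute a set system for which order $2$ is learnable if and only if $w=1$ in $G$. Consequently, no algorithm decides whether order $2$ is learnable, even for set systems with $\ell=3$.*

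So no computable refinement of distinguishability is both necessary and sufficient. In the reduction, a derivation of $w=1$ becomes a stable elimination procedure. If $w\ne1$, the Cayley graph of $G$ plays the role of the tree.

### 4.2 Identifiable but not learnable

**Theorem 4.2.** *For every $n\ge2$ there is a set system with $p=2^n$ components and $\ell=n$ for which $\Gamma_2(d,K)\le K^{O(\log d)}$.*

For these systems, the covariance of $U$ determines all component covariances, for every $B$ in every dimension. When $n\ge4$, Lemma 3.3 shows that the sample complexity at the parameters of Theorem 3.2(b) is $K^{\Theta(\log d)}$. The form of our lower bound therefore cannot be improved in general.

These examples are extremal. At $t=2$, the next proposition says that identifiability for all $B$ forces $\ell\le\lceil\log_2p\rceil$.

**Proposition 4.3.** *Let $t,p\ge2$. If $\Delta\mapsto B^{\otimes t}\Delta$ is injective for every $B$, then $\ell\le\big\lceil\log p\big/\log\frac t{t-1}\big\rceil$.*

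## Appendix A. Hermite notation

Let $X$ be a standard Gaussian vector. For a polynomial $g(\xi)$, obtain the random variable $\mathcal Hg$ by replacing each monomial $\prod_i\xi_i^{\beta_i}$ with $\prod_i\mathrm{He}_{\beta_i}(X_i)$, where $\mathrm{He}_n$ is the monic Hermite polynomial. We use these standard properties [6, Chapters 3–5].

**Fact.**

- **(H1)** $\mathbb E[(\mathcal Hg)e^{\langle\xi,X\rangle}]=g(\xi)e^{\|\xi\|^2/2}$.
- **(H2)** $\mathcal H(gg')=(\mathcal Hg)(\mathcal Hg')$ if $g$ and $g'$ use disjoint variables.
- **(H3)** $\mathbb E[\mathcal Hg\mid PX]=\mathcal H(g\circ P)$ for every orthogonal projection $P$.
- **(H4)** If $g(\xi)=T(\xi,\dots,\xi)$ for a tensor $T$ of order $s\ge1$, and $q\ge2$, then
$$\|\mathcal Hg\|_{L^q}\le(q-1)^{s/2}\sqrt{s!}\,\|T\|_F\le(qs)^{s/2}\|T\|_F.$$

## Appendix B. Details for Section 3

### B.1 From linear algebra to samples

**Proof of Lemma 3.3.** We have $\|U\|\le r:=p\sqrt k\,KR$. With $N$ samples, the empirical moment tensor of order $s$ has Frobenius norm at most $r^s$ and mean squared error at most $r^{2s}/N$. The cumulant $\kappa_t(U)$ is a fixed linear combination of tensor products of moments of total order $t$. Its plug-in estimate $\hat T$ therefore has error $\eta=O(r^t/\sqrt N)$ with probability at least $2/3$.

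Output a minimizer $\hat\Delta$ of $\|B^{\otimes t}\hat\Delta-\hat T\|_F$. If $\Delta$ lists the true cumulants, then $\|B^{\otimes t}(\hat\Delta-\Delta)\|_F\le2\eta$. Hence $\|\hat\Delta-\Delta\|_F\le2\Gamma_t\eta$. ∎

**Proof of Lemma 3.4.** Let $X=(X_1,\dots,X_p)$ be standard Gaussian in $\mathbb R^{pd}$. Put $f_j(\xi)=\Delta_j(\xi_j,\dots,\xi_j)$ and $f=\sum_jf_j$. Define
$$\delta=\frac{(2tpM^2)^{-t/2}}{8p},\qquad g_j=\sum_{m=0}^M\frac{(\delta f_j)^m}{m!},\qquad\rho_j=\mathcal Hg_j .$$
If $g$ is a product of $m$ forms of degree $t$ whose tensors have norm at most $1$, and $1\le m\le pM$, then (H4) gives
$$\|\mathcal H(\delta^mg)\|_{L^{2M}}\le(2Mtm)^{tm/2}\delta^m\le(8p)^{-m}.\tag{3}$$
In particular $\|\rho_j-1\|_{L^{2M}}\le1/7$. Also $\mathbb E\rho_j=1$.

*The two models.* Let $\Omega_j$ be the event that $\rho_j\ge0$ and $\|X_j\|\le\sqrt d+2\sqrt M$. Markov's inequality and Gaussian concentration give $\Pr(\Omega_j^c)\le7^{-2M}+e^{-2M}$. By Hölder's inequality, for every coordinate $Y$ of $X_j$ and every $0\le s\le t$,
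$$\mathbb E\big[(1+|\rho_j|)\,|Y|^s\,\mathbf 1_{\Omega_j^c}\big]=O(2^{-M}).\tag{4}$$
Relative to the law of $X_j$, give $S_j$ a density proportional to $\mathbf 1_{\Omega_j}$, and give $S_j'$ a density proportional to $\rho_j\mathbf 1_{\Omega_j}$. Take the components independent in each model. Both models have the required radius. By (4), the normalizing constants are $1+O(2^{-M})$. The joint densities are therefore within $O(2^{-M})$ in $L^1$ of $1$ and of $\prod_j\rho_j$, respectively.

*The views are close.* Expand
$$\prod_jg_j=\sum_{m=0}^M\frac{(\delta f)^m}{m!}+r .$$
For each $M<m\le pM$, the remainder $r$ contains at most $p^m$ products of $m$ factors $\delta f_j$, with coefficients at most $1$. So (3) gives $\|\mathcal Hr\|_{L^1}\le8^{-M}$. The tensor of $f\circ P$ is $P^{\otimes t}\Delta$, which has norm at most $2^{-M}$. By (H2), (H3) and (3),
$$\Big\|\,\mathbb E\Big[\prod_j\rho_j\,\Big|\,PX\Big]-1\Big\|_{L^1}\le\sum_{m=1}^M(8p)^{-m}2^{-Mm}+8^{-M}=O(2^{-M}).$$
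Thus $PS$ and $PS'$ are $O(2^{-M})$ apart in total variation. Since $B=BP$, so are $BS$ and $BS'$.

*The cumulants are far.* Let $Y$ be the coordinate of $X_j$ at which $\Delta$ has diagonal entry $\alpha$. By (H1),
$$\log\mathbb E[\rho_je^{xY}]=x^2/2+\delta\alpha x^t+o(x^t)\qquad(x\to0).$$
The moments $\mathbb E[\rho_jY^s]$ with $s\le t$ are $O(1)$. By (4), truncation and normalization change these moments, and those of $Y$, by $O(2^{-M})$. So the corresponding entries of $\kappa_t(S_j')$ and $\kappa_t(S_j)$ differ by $t!\,\delta\alpha+O(2^{-M})$. For large $M$ this exceeds $\delta\alpha/2$, because $\alpha\ge2^{-M/2}$.

An estimator with accuracy $\delta\alpha/4$ therefore distinguishes the two models. This forces their $N$-sample laws to be at least $1/3$ apart in total variation, so $N\ge c2^M$. ∎

### B.2 The main theorem

**Proof of Theorem 3.2(a).** Let $\eta=\|B^{\otimes t}\Delta\|_F$. By Definition 3.1, we can order the components so that each $j$ has a nonempty set $T\subseteq Q_j$, with $|T|\le t$, that lies in no later $Q_{j'}$. List $T$ as $i_1,\dots,i_t$, with repetitions if needed. The block $(i_1,\dots,i_t)$ of $B^{\otimes t}\Delta$ involves only $j$ and earlier components. Hence
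$$\|\Delta_j\|_F\le K^t\Big(\eta+K^t\sum_{j'\text{ earlier}}\|\Delta_{j'}\|_F\Big).$$
Induction gives $\Gamma_t\le K^{O(1)}$, and Lemma 3.3 applies. ∎

**Proof of Lemma 3.5.** Since $\ell\ge2t$, some nonempty $J$ has $|J[T]|\ne1$ for all nonempty $T$ with $|T|\le2t-1$. Suppose that $1\le|T|\le t$ and $1\le|J[T]|\le t$. Choose $j\in J[T]$ with $Q_j$ maximal under inclusion. For each other $j'\in J[T]$, add to $T$ an element of $Q_j\setminus Q_{j'}$. The resulting set $T'$ has $|T'|\le2t-1$ and $J[T']=\{j\}$, a contradiction. ∎

**Proof of Theorem 3.2(b).** Take $J$ from Lemma 3.5. Put $b=kp$ and $\lambda=1/K$. We take $K_0$ large enough for all the estimates below.

*Step 1: the tree.* Vertices have colors in $J$, and hyperedges (called edges below) have types in $[k]$. Start with a root $o$ of any color, at depth $|o|=0$.

Suppose a vertex $v$ has color $j$. For each $i\in Q_j$, other than the type of the edge that created $v$, create an edge $e$ of type $i$. It consists of its *parent* $v$ and one new *child* of each color in $J_i\setminus\{j\}$. The edge and its children have depth $|e|=|v|+1$.

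Every vertex of color $j$ then lies in exactly one edge of each type $i\in Q_j$. Every edge $e$ of type $i$ has exactly one vertex $e(j)$ of each color $j\in J_i$. At depth $m$ there are at most $b^m$ vertices and at most $b^m$ edges.

*Step 2: an exact solution.* For a tuple $\mathbf e=(e_1,\dots,e_t)$ of edges, let $T(\mathbf e)$ be its set of types. For $j\in J[T(\mathbf e)]$, write $\mathbf e(j)=(e_1(j),\dots,e_t(j))$. We construct a symmetric function $F$ on $t$-tuples of vertices of a single color, such that
$$F(o,\dots,o)=1,\qquad|F(v_1,\dots,v_t)|\le t^{|v_1|+\dots+|v_t|},\qquad\sum_{j\in J[T(\mathbf e)]}F(\mathbf e(j))=0\ \text{ for all }\mathbf e.\tag{5}$$

If $J[T(\mathbf e)]$ is nonempty, it has at least $t+1$ elements. So it contains a color that is not the color of the parent of any $e_r$. Let $j^*$ be the least such color, and call $\mathbf e(j^*)$ the *pivot* of $\mathbf e$. A child determines the edge that created it, so no tuple is the pivot of two different $\mathbf e$.

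Set $F(o,\dots,o)=1$, and set $F=0$ on every other tuple that is not a pivot. On pivots, set
$$F(\mathbf e(j^*))=-\sum_jF(\mathbf e(j)),$$
where the sum is over those $j\in J[T(\mathbf e)]$ that are the color of some parent. There are at most $t$ terms, and each has smaller total depth than the pivot. So the recursion is well founded and gives the bound in (5). It commutes with permuting the $t$ positions, so $F$ is symmetric.

Finally, suppose $j\in J[T(\mathbf e)]$ is neither $j^*$ nor the color of a parent. Then $\mathbf e(j)$ consists of children of $e_1,\dots,e_t$, so it could only be the pivot of $\mathbf e$, which it is not. Hence $F(\mathbf e(j))=0$. This proves the equation in (5).

*Step 3: finite invertible matrices.* Let $n$ be the largest integer with $3b^{n+1}\le d$, so that $n=\Theta(\log d)$. Keep the vertices and edges of depth at most $n+1$. Call a vertex *inner* if its depth is at most $n$.

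For each edge $e$ of depth $n+1$, add new vertices to its set of children to form a *cap*, which has exactly one vertex of each color in $J$. Different caps are disjoint. Let $V$ consist of all inner and cap vertices, and let $V_j$ consist of those of color $j$.

Give each view $i$ with $J_i\ne\emptyset$ the following rows in $\mathbb R^V$:

- For each kept edge $e$ of type $i$, a row $x_e$ with entry $\lambda$ at the parent and $1$ at each child of $e$.
- For each cap, a row with entries $1,\dots,1,1-|J_i|$ at the vertices of that cap whose colors lie in $J_i$. These entries sum to zero, and they are nonzero because $|J_i|\ge2$.

All other entries are zero. Each view has at most $3b^{n+1}$ rows. Add zero rows until every view has exactly $d$.

Restrict the rows of view $i$ to the columns $V_j$. If $j\notin J_i$, the result is zero. If $j\in J_i$, each row has at most one nonzero entry, and each column has one or two. The columns are therefore orthogonal, and their norms lie in $[\lambda,p]$. In particular $|V_j|\le d$. Append an orthonormal basis of their orthogonal complement to obtain a $d\times d$ matrix $A^{(i,j)}$. For $j\notin J$ and $i\in Q_j$, put $A^{(i,j)}=I$.

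The resulting $B$ is $K$-conditioned. We identify $V_j$ with the first $|V_j|$ coordinates of component $j$.

*Step 4: the perturbation.* On tuples of inner vertices of one color, set
$$\Delta(v_1,\dots,v_t)=\lambda^{|v_1|+\dots+|v_t|}F(v_1,\dots,v_t),$$
and set all other entries to zero. Then $\Delta(o,\dots,o)=1$, and
$$\|\Delta\|_F^2\le\Big(\sum_{m\ge0}b^m(t\lambda)^{2m}\Big)^t\le2^t .$$

View $\Delta$ as a multilinear form. If $e_1,\dots,e_t$ all have depth at most $n$, then (5) gives
$$\Delta(x_{e_1},\dots,x_{e_t})=\lambda^{|e_1|+\dots+|e_t|}\sum_{j\in J[T(\mathbf e)]}F(\mathbf e(j))=0 .$$
If some $e_r$ has depth $n+1$, its only inner vertex has depth $n$. Each color then contributes at most $(t\lambda)^n$. So for all kept edges,
$$|\Delta(x_{e_1},\dots,x_{e_t})|\le p\,(t\lambda)^n.\tag{6}$$

*Step 5: passing to the row space.* Let $z$ be a unit vector in the row space of $B$. Its restriction to $V$ has the form $\sum_ea_ex_e+y$, where $y$ is supported on the caps and sums to zero on each cap.

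If $e$ has depth $n+1$, the sum of $z$ over its cap equals $a_e$ times the number of children of $e$. Hence $|a_e|\le p$. If $e$ has depth at most $n$, evaluating $z$ at one of its children gives
$$|a_e|\le1+\lambda k\max_{e'}|a_{e'}|.$$
Since $\lambda k\le1/2$ and $p\ge2$, it follows that $|a_e|\le p$ for every $e$.

The form $\Delta$ depends only on the inner coordinates, and there are at most $d$ kept edges. By (6), $|\Delta(z_1,\dots,z_t)|\le(pd)^tp(t\lambda)^n$ for all unit vectors $z_1,\dots,z_t$ in the row space. Summing squares over an orthonormal basis of that space, and using $d<3b^{n+2}$, gives
$$\|P^{\otimes t}\Delta\|_F\le(pd)^{3t/2}\,p\,(t/K)^n\le(C/K)^n\le K^{-n/2}$$
for a constant $C$.

Apply Lemma 3.4 to $2^{-t/2}\Delta$, with $\alpha=2^{-t/2}$ and $M=\lfloor(n/2)\log_2K\rfloor$. We have $M=\Theta(\log d\log K)$, and $M=O(\log^2d)$ because $K\le d$. This gives the stated radius, accuracy and number of samples. Taking $K=d$ shows that no polynomial bounds $N_t$. ∎

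### B.3 Exactness of the thresholds

We first record a source of exact solutions. It is the classical identity for divided differences.

**Lemma B.1.** *Suppose $|J|\ge2$ and every view $i$ with $J_i\ne\emptyset$ satisfies $t\,|J\setminus J_i|\le|J|-2$. Then for every $d$ there are $B$ and $\Delta$ with $B^{\otimes t}\Delta=0$, where $\Delta$ has a nonzero diagonal entry. In particular, order $t$ is not learnable.*

**Proof.** Let $q_i(x)=\prod_{j'\in J\setminus J_i}(x-j')$, and let $u$ be a coordinate vector. For $j\in J$, put
$$A^{(i,j)}=q_i(j)I,\qquad\Delta_j=u^{\otimes t}\prod_{j'\in J\setminus\{j\}}(j-j')^{-1}.$$
For $j\notin J$, put $\Delta_j=0$, and put $A^{(i,j)}=I$ when $i\in Q_j$.

Consider the block $(i_1,\dots,i_t)$ of $B^{\otimes t}\Delta$. It vanishes if some $J_{i_r}$ is empty. Otherwise it equals $u^{\otimes t}$ times the divided difference of $q_{i_1}\cdots q_{i_t}$ on the points of $J$. That polynomial has degree at most $|J|-2$, so the block again vanishes.

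Hence $P^{\otimes t}\Delta=0$. After rescaling $\Delta$, Lemma 3.4 applies for all large $M$, with $d$, $K$ and $\alpha$ fixed. ∎

**Proof of Theorem 3.6.** For the second system, take $p=k=\ell+1$ and $Q_j=[k]\setminus\{j\}$. Isolating a component from all the others takes exactly $\ell$ views, so the peeling number is $\ell$. Since $t\le p-2$, Lemma B.1 applies with $J=[p]$.

For the first system, put $s=\ell-t+1$, so that $2\le s\le t$. The components form two disjoint sets $\mathcal E$ and $\mathcal O$, with $|\mathcal E|=s$ and $|\mathcal O|=t(t-1)+1$. There is one view for each of the following sets, and it misses exactly that set:

- each singleton in $\mathcal E$;
- each subset of $\mathcal O$ of size $t-1$ or $t$.

Isolating an element of $\mathcal E$ from all other components takes exactly $s-1$ views of the first kind and $t$ of the second. Isolating an element of $\mathcal O$ takes exactly $s$ of the first kind and $t-1$ of the second. So the peeling number is $s+t-1=\ell$.

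Fix $j\in\mathcal O$, and partition $\mathcal O\setminus\{j\}$ into sets $Z_1,\dots,Z_t$ of size $t-1$. List $\mathcal E$ as $x_1,\dots,x_t$, with repetitions if needed. Let $i_r$ be the view that misses $Z_r$, and let $i_r'$ be the view that misses $Z_r\cup\{j\}$. Form the virtual views
$$W_r=U_{i_r}-A^{(i_r,x_r)}\big(A^{(i_r',x_r)}\big)^{-1}U_{i_r'},\qquad r=1,\dots,t .$$
The view $W_r$ involves neither $x_r$ nor any component in $Z_r$. Its coefficient on $S_j$ is the invertible matrix $A^{(i_r,j)}$. Thus $j$ is the only component common to $W_1,\dots,W_t$, and (2) gives
$$\|\Delta_j\|_F\le K^{O(1)}\|B^{\otimes t}\Delta\|_F.$$

This handles all of $\mathcal O$. Each element of $\mathcal E$ is isolated within $\mathcal E$ by $s-1\le t$ views, so the proof of Theorem 3.2(a) handles $\mathcal E$. Hence $\Gamma_t\le K^{O(1)}$, and Lemma 3.3 applies. ∎

### B.4 Unknown transformations

In [5], $B$ is unknown and is normalized by $A^{(\min Q_j,j)}=I$. The unfolding of each $\kappa_{L+1}(S_j)$ is assumed to have least singular value at least $\sigma$. Under these assumptions, $B$ can be estimated to inverse-polynomial accuracy from a number of samples that is polynomial in the parameters and $1/\sigma$ [5, Appendix B.2]. All our proofs of learnability bound $\Gamma_t$ polynomially. They therefore remain valid when this estimate replaces $B$ in Lemma 3.3.

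Our lower bounds also transfer. Normalizing $B$ changes $K$, $R$ and $\epsilon$ by fixed powers of $K$. To obtain nondegeneracy, add to each component, in both models, an independent vector $\beta Z$. Here $Z$ has independent Bernoulli coordinates whose cumulant of order $L+1$ is nonzero. Since $\|\kappa_{L+1}(S_j)\|_F=O(R^{L+1})$, some $\beta=O(R)$ gives $\sigma\ge1$. The radius becomes $O(R\sqrt d)$. The differences between the cumulants are unchanged, and the total variation distance does not increase.

## Appendix C. Details for Section 4

### C.1 Proof of Theorem 4.1

The Novikov–Boone theorem [2, 9] provides a finitely presented group in which no algorithm decides whether a word equals $1$. The peeling number is computable, and Theorem 3.2 decides every case with $\ell\ne3$. So it suffices to prove the first sentence of the theorem.

**The set system.** Treat the generators and their inverses as letters. Include $gg^{-1}$ and $g^{-1}g$ among the relators. Then $w=1$ in $G$ exactly when finitely many insertions and deletions of relators turn $w$ into the empty word.

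Add a new letter $h$. Let $\mathcal W$ consist of the empty word $1$, all letters, and all prefixes of the relators, of $wh$ and of $hw$ (including these words themselves). Form the following *triples*:

- $(u,g,ug)$, whenever $g$ is a letter and $ug\in\mathcal W$;
- $(z,1,z)$ and $(1,z,z)$, for each $z\in\mathcal W$;
- $(r,1,1)$, for each relator $r$.

There are three main components, numbered $1,2,3$. The views are *points* and *lines*:

- For each $z\in\mathcal W$ there are points $z_{12},z_{23},z_{13}$. The subscript lists the main components that the point contains. One further point $*$ contains all three.
- Each triple $(u,v,z)$ has a line that contains all three main components. It is *incident* with $u_{12}$, $v_{23}$ and $z_{13}$.
- A line $\mu$ contains components $1,2$ and is incident with $(hw)_{12}$ and $*$.
- A line $\mu'$ contains all three and is incident with $(wh)_{12}$ and $*$.

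Finally, add an auxiliary component for each singleton of views, and one for each pair of views that is not an incident point and line. All the sets $Q_j$ are distinct.

For an incident point $i$ and line $i'$, the corresponding block of $B\Delta B^\top$ is
$$\sum_{j=1}^3x_j\Delta_jy_j,\qquad x_j=A^{(i,j)},\quad y_j=\big(A^{(i',j)}\big)^\top.\tag{7}$$
We call $(x_1,x_2,x_3)$ the *row* of the point.

**If $w=1$, order 2 is learnable.** Let $B$ be $K$-conditioned, and let $\eta=\|B\Delta B^\top\|_F$. Call a matrix *tame* if its norm is at most $K^{O(1)}$, and a *unit* if its inverse is also tame. Write $Y\approx Y'$ if $\|Y-Y'\|_F\le K^{O(1)}\eta$. Every expression (7) is $\approx0$. The number of steps below depends only on the presentation and on $w$.

We may multiply a row on the left by a unit. So we may assume that the rows are
$$z_{12}:(I,-a_z,0),\qquad z_{23}:(0,I,-b_z),\qquad z_{13}:(I,0,-c_z),\qquad *:(I,-a_*,-c_*),$$
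where all the named matrices are units. We will not use the symmetry of $\Delta_j$. We may therefore also replace $\Delta_j$ by $g_j\Delta_j$ and every $x_j$ by $x_jg_j^{-1}$, for units $g_j$. Taking $(g_1,g_2,g_3)=(I,a_1,a_1b_1)$ and renormalizing the rows makes $a_1=b_1=I$.

For the line of a triple $(u,v,z)$, write $Y_j=\Delta_jy_j$. Its three incidences say that
$$Y_1\approx a_uY_2,\qquad Y_2\approx b_vY_3,\qquad Y_1\approx c_zY_3.\tag{8}$$
The triple $(1,1,1)$ shows that $\Delta_1,\Delta_2,\Delta_3$ agree, in the sense of $\approx$, up to right multiplication by units.

For tame $X$ and $X'$, write $X\equiv X'$ if $(X-X')\Delta_1\approx0$. By the previous paragraph, using $\Delta_2$ or $\Delta_3$ here gives the same relation. The relation is preserved by left multiplication by tame matrices. The triple $(z,1,z)$ shows that $a_z\Delta_1\approx\Delta_1g$ for some unit $g$. So the relation is also preserved by right multiplication by $a_z$.

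By (8), $a_ub_v\equiv c_z$ for every triple. The triples $(z,1,z)$ and $(1,z,z)$ give $a_z\equiv c_z\equiv b_z$. Hence $a_ua_v\equiv a_z$ for every triple.

For any word $z$, let $\hat a(z)$ be the product of the matrices $a_g$ over its letters. By induction, $a_z\equiv\hat a(z)$ for $z\in\mathcal W$. The triples $(r,1,1)$ then give $\hat a(r)\equiv I$ for each relator. So inserting or deleting a relator preserves $\hat a$ up to $\equiv$. Since $w=1$, we obtain $\hat a(w)\equiv I$, and therefore
$$a_{wh}\equiv a_h\equiv a_{hw}.$$

The two incidences of $\mu$ give $a_*\equiv a_{hw}$. The two incidences of $\mu'$ then give
$$c_*\Delta_3y_3\approx(a_{wh}-a_*)\Delta_2y_2\approx0 .$$
Thus $\Delta_3\approx0$, and so $\Delta_1\approx\Delta_2\approx0$. The remaining off-diagonal blocks of $B\Delta B^\top$ now bound the auxiliary components of pairs. After that, the diagonal blocks bound those of singletons. Hence $\Gamma_2\le K^{O(1)}$, and Lemma 3.3 applies.

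**If $w\ne1$, order 2 is not learnable.** Let $m$ be the greatest length of a word in $\mathcal W$, and let $n$ be large. Index the coordinates by the ball $\{x\in G:|x|\le n\}$ in the word metric, so that $d\le2^{O(n)}$.

For a letter $g\ne h$, the map $x\mapsto gx$ is a partial injection of the ball. Extend it to a permutation, with matrix $\pi(g)$. The elements outside its domain or its image all have length $n$. So the permutation changes every length by at most $1$. Extend $\pi$ multiplicatively to words.

Color the ball with $1,2,3$ so that each element moved by $\pi(w)$ has a different color from its image. This is possible because every cycle is 3-colorable. Let $\pi(h)$ be the diagonal matrix of colors, and let $E$ be the coordinate projection onto the fixed points of $\pi(w)$. Then
$$\Theta=\pi(hw)-\pi(wh)+E$$
has exactly one nonzero entry in each row and column, of absolute value $1$ or $2$.

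Put $\lambda=2^{-n}$ and $D=\operatorname{diag}(\lambda^{|x|})$, and take $\Delta_1=\Delta_2=\Delta_3=D$. Use rows of the form displayed above, with
$$a_z=b_z=c_z=\pi(z),\qquad a_*=\pi(hw),\qquad c_*=-\Theta .$$
For each line take $y_j=D^{-1}\tilde y_jD$, where $(\tilde y_1,\tilde y_2,\tilde y_3)$ is

- $(\pi(z),\pi(v),I)$ for the triple $(u,v,z)$;
- $(\pi(hw),I,0)$ for $\mu$;
- $(\pi(wh),I,I)$ for $\mu'$.

All the nonzero matrices here, and their inverses, have norm at most $K=3\lambda^{-m}=2^{O(n)}$.

Substituting into (7), every block vanishes except for the blocks $(I-\pi(r))D$, one for each relator $r$, and one block $ED$. An element of length at most $n-m$ is fixed by every $\pi(r)$. It is moved by $\pi(w)$, because $w\ne1$. So each remaining block has Frobenius norm at most $2\sqrt d\,\lambda^{n-m}$.

The auxiliary components cancel all other blocks exactly. For a non-incident pair $\{i,i'\}$, take a singular value decomposition $O\Sigma O'^\top$ of the negative of its block. Give its component the transformations $O,O'$ and the tensor $\Sigma$. Then give each singleton component the transformation $I$, and choose its tensor to cancel the diagonal block. All these tensors have norm at most $2^{O(n)}$.

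The singleton components make $BB^\top\succeq I$. Therefore
$$\|P\Delta P\|_F\le\|B\Delta B^\top\|_F\le2^{-n^2+O(n)}.$$
The entry of $D$ at the identity is $1$. Divide $\Delta$ by $\max_j\|\Delta_j\|_F$ and apply Lemma 3.4, with $\alpha\ge2^{-O(n)}$ and $M=\lfloor n^2/2\rfloor$. Then $d$, $K$, $R$ and $1/\epsilon$ are all at most $2^{O(n)}$, while $N_2\ge2^{\Omega(n^2)}$. ∎

### C.2 Identifiability

**Proof of Proposition 4.3.** By Lemma B.1, every $J$ with $|J|\ge2$ has a view $i$ with $J_i\ne\emptyset$ and $t\,|J\setminus J_i|\ge|J|-1$. For this view,
$$|J_i|-1\le(1-1/t)(|J|-1).$$
Replace $J$ by $J_i$ and repeat. The set stays nonempty, and it becomes a singleton after at most $\lceil\log p/\log\frac t{t-1}\rceil$ steps. If $J$ is a singleton to begin with, one view suffices. ∎

**Proof of Theorem 4.2.** Index the components by $v\in\mathbb F_2^n$. For $a\ne0$, let $H_a=\{v:a\cdot v=0\}$. Name each view by the set of components it contains. The views are all the sets $H_a$ and all the sets $H_a\cup\{v\}$ with $v\notin H_a$.

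The hyperplanes separate points, so the sets $Q_v$ are distinct. Any $n-1$ views have a nonzero subspace in common, so $\ell\ge n$. Once $\Gamma_2$ is shown to be finite, Proposition 4.3 gives $\ell=n$.

Let $\eta=\|B\Delta B^\top\|_F$, and fix $a\neq 0$. Put $I_a'=H_a\setminus\{0\}$ and $I_a=\mathbb F_2^n\setminus I_a'$. Form the virtual views
$$W_0=\big(A^{(H_a,0)}\big)^{-1}U_{H_a},\qquad W_v=\big(A^{(i,v)}\big)^{-1}\big(U_i-A^{(i,0)}W_0\big)\quad\text{for }v\notin H_a,\ i=H_a\cup\{v\}.$$
For each $v\in I_a$, the view $W_v$ equals $S_v$ plus a linear function of the components in $I_a'$. Stacking these views and using (2) gives a matrix $\Psi$ and a bound $\gamma=K^{O(1)}\ge1$, independent of $a$, such that
$$\big\|\Delta_{I_a}+\Psi\Delta_{I_a'}\Psi^\top\big\|\le\gamma\eta,\qquad\|\Psi\|^2\le\gamma .$$
Here $\Delta_I$ is the block-diagonal matrix with blocks $\Delta_v$ for $v\in I$.

Let $\nu_v(\theta)$ count the singular values of $\Delta_v$ that exceed $\theta$, and let $\nu=\sum_v\nu_v$. By Weyl's inequality, for every $\theta\ge\eta$,
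$$\sum_{v\in I_a}\nu_v(2\gamma\theta)\le\sum_{v\in I_a'}\nu_v(\theta).$$
Each $v$ lies in $I_a$ for at least $p/2$ nonzero values of $a$, and in $I_a'$ for at most $p/2-1$ of them. Summing over $a$ gives
$$\nu(2\gamma\theta)\le(1-2/p)\,\nu(\theta).$$

Since $\nu(\eta)\le pd$, we get $\nu((2\gamma)^s\eta)=0$ for $s=\lceil(p/2)\ln(pd)\rceil$. Therefore
$$\|\Delta\|_F\le\sqrt{pd}\,(2\gamma)^s\eta\le K^{O(\log d)}\eta .\qquad∎$$
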